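\documentclass{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Up to layout, finite countermodels subsume all decidable assertion languages closed under Boolean operations and transducers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the safety of parameterized tree systems given by structure-preserving transducers. We compare the finite countermodel method with every assertion language that contains the regular sets, is effectively closed under Boolean operations and such transducers, and has decidable emptiness. An inductive invariant in any of these languages can be replaced by a finite countermodel, once the processes are regrouped along a suitable regular family of bounded-width layouts. For linear arrays the converse also holds, the layouts reduce to foldings of the array, and one procedure verifies exactly the systems that some such language can verify. For general trees we give no algorithm to check that a family of layouts covers all trees. The main step is a Seese-type theorem: a class of finite linearly ordered set systems with a decidable monadic second-order theory has bounded decomposition-width.
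\end{abstract}

\section{Finite Countermodels and Symbolic Methods}

Safety of parameterized systems is undecidable. Every automated method therefore misses some correct systems, and methods are compared by the systems they can prove. The finite countermodel method (FCM) writes the transitions as first-order axioms and asks a model finder for a finite model in which no unsafe state is reachable. Lisitsa \cite{L11} applied it to tree-shaped systems and compared it with two symbolic methods, regular tree model checking \cite{RTMC} and monotonic abstraction \cite{PTS}. Both comparisons rest on the fact that the competing method produces a regular invariant.

A symbolic method need not use regular sets. It needs an \emph{assertion language} in which one can form Boolean combinations, apply transitions and test emptiness \cite{KMMPS}. We require this for all regular sets and all structure-preserving transducers (Definition~\ref{def:assertion}). Non-regular assertion languages exist, and some of them prove systems that have no finite countermodel. In this paper we compare FCM with all these languages at once.

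We show that their extra power comes from the way the processes are grouped. A finite countermodel evaluates a configuration along the tree that connects the processes. One can also evaluate it along another tree, a \emph{layout}, whose leaves are the processes. Our results are as follows.

\begin{enumerate}
\item Every assertion can be evaluated along suitable layouts with a bounded amount of information at each node (Theorem~\ref{th:width}). Nothing is assumed about how assertions are represented.
\item If a tree system has an inductive invariant in some assertion language, then it has a finite countermodel over a regular family of layouts that covers all trees (Theorem~\ref{th:complete}).
\item For linear arrays these two conditions are equivalent. They hold exactly when some inductive invariant becomes regular after the array is cut in fixed rational proportions and the pieces are laid side by side. The way this is done may depend on the length modulo a constant. A single procedure terminates on exactly these systems (Theorem~\ref{th:linear}).
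\end{enumerate}

\subsection{Preliminaries}

We use tree automata, monadic second-order logic (MSO), tree-width and clique-width without definitions. A set of finite labeled trees is regular iff it is MSO-definable, and both translations are effective. Besides the theorems of Ramsey, Erd\H{o}s--Szekeres and Parikh, we need three published results.

\begin{description}
\item[(F1)] If satisfiability in a class of finite graphs is decidable for MSO with vertex-set quantifiers and the predicate ``$|X|$ is even'', then the class has bounded clique-width \cite{CO}. In particular it does not contain grids with both sides arbitrarily large.
\item[(F2)] A class of graphs of bounded clique-width that excludes some $K_{t,t}$ as a subgraph has bounded tree-width \cite{GW}.
\item[(F3)] For every $\ell$, a $0/1$ matrix with sufficiently many distinct columns has an $\ell\times\ell$ submatrix which, up to permuting rows and columns, is the identity matrix, its complement, or the matrix with ones exactly on and above the diagonal \cite{DOOV}.
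\end{description}

\section{Symbolic Tree Model Checking}

\subsection{Trees, Transducers and Countermodels}

A \emph{shape} is a finite nonempty ordered tree in which every node has at most two children. Any other fixed bound would do. A \emph{linear array} is a shape in which every node has at most one child. Until Section~\ref{sec:case}, everything may be read either for all shapes or for linear arrays only.

A \emph{configuration} over a finite alphabet $\Sigma$ is a shape with a labeling of its nodes by $\Sigma$. A \emph{transducer} is a tree automaton over a product alphabet $\Sigma\times\Sigma'$. It relates configurations of the same shape.

\begin{problem}\label{problem}
An instance $P$ consists of regular sets $\mathit{Init}$ and $\mathit{Unsafe}$ of configurations over $\Sigma$ and a transducer $D$ over $\Sigma\times\Sigma$. Is $P$ \emph{safe}, that is, does no sequence of $D$-steps lead from $\mathit{Init}$ to $\mathit{Unsafe}$?
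\end{problem}

An \emph{inductive invariant} of $P$ is a set of configurations that contains $\mathit{Init}$, is closed under $D$-steps and is disjoint from $\mathit{Unsafe}$.

We recall the first-order translation $\Phi(P)$ of \cite{L11}. Configurations become ground terms. Each rule of the three automata becomes a Horn clause about a predicate meaning ``the automaton can reach state $q$ on $x$'', or on $(x,y)$ in the case of $D$. Further clauses put the accepted terms into predicates $\mathit{Init}$ and $\mathit{Unsafe}$, put the accepted pairs into a relation $R$, and make $R$ reflexive and transitive. A \emph{countermodel for $P$} is a model of
\[
\Phi(P)\land\neg\exists x\exists y\,(\mathit{Init}(x)\land R(x,y)\land\mathit{Unsafe}(y)).
\]
We write $[\tau]$ for the value of the term of a configuration $\tau$ in a model.

\begin{proposition}[countermodels and invariants]\label{prop:fcm}
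$P$ has a finite countermodel iff it has a regular inductive invariant.
\end{proposition}

\begin{proof}
Given a finite countermodel, take all $\tau$ such that $\exists x\,(\mathit{Init}(x)\land R(x,[\tau]))$. This set is regular because membership depends only on $[\tau]$. The axioms make it an inductive invariant.

Conversely, let a complete deterministic bottom-up automaton with final states $F$ accept an inductive invariant. As the domain take its states, together with fresh elements for the constants that name states of the automata of $P$. Interpret the function symbols by the transitions, extended arbitrarily to the fresh elements. Let each automaton predicate hold exactly on the values of those configurations, or pairs, on which the state can be reached. Interpret $\mathit{Init}$ by $F$, $\mathit{Unsafe}$ by its complement, and $R(x,y)$ by $x\in F\Rightarrow y\in F$. All clauses hold, and $R$ does not lead from $\mathit{Init}$ to $\mathit{Unsafe}$. \qed
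\end{proof}

This is essentially the argument of \cite{L11}. Theorem~1 of that paper does not require the regular set to be closed under $D$-steps. Section~\ref{sec:case} shows that this requirement is needed.

\subsection{Assertion Languages}

\begin{definition}\label{def:assertion}
An \emph{assertion language} is a family of sets of configurations, called \emph{assertions}, over arbitrary finite alphabets and given by finite descriptions, such that
\begin{itemize}
\item every regular set is effectively an assertion;
\item assertions are effectively closed under union, complement and images under transducers;
\item emptiness of an assertion is decidable.
\end{itemize}
\end{definition}

These are the requirements of Kesten et al.\ \cite{KMMPS}, imposed for all instances of Problem~\ref{problem} together. A non-regular example on linear arrays is MSO with a predicate for the positions $1!,2!,3!,\ldots$ \cite{ER}. Others appear in Section~\ref{sec:linear}.

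For an assertion $L$ over $\Sigma$, let $\mathrm{MSO}(L)$ be MSO on shapes with one more predicate. It takes set variables $(X_a)_{a\in\Sigma}$ and says that they describe a labeling of the shape that belongs to $L$.

\begin{proposition}[decidability]\label{prop:mso}
It is decidable whether a sentence of $\mathrm{MSO}(L)$ holds in some shape.
\end{proposition}

\begin{proof}
Encode the values of free variables in the labels. By induction every formula effectively defines an assertion, since adding, renaming and projecting away components of labels are images under transducers. Now test emptiness. \qed
\end{proof}

\section{From Assertions to Layouts}\label{sec:width}

Fix an assertion $L$ over $\Sigma$, where without loss of generality $|\Sigma|\ge2$. Consider a shape with node set $V$, and let $A\subseteq V$. Two labelings $u,u'$ of $A$ are \emph{equivalent} if $uv\in L\Leftrightarrow u'v\in L$ for every labeling $v$ of $V\setminus A$. The \emph{rank} of $A$ is the number of equivalence classes.

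\begin{definition}
A \emph{layout} of a shape is a rooted tree whose leaves are the elements of $V$ and whose inner nodes have two children. Its \emph{cuts} are the sets $V_s$ of leaves below a node $s$.
\end{definition}

We look for layouts whose cuts have bounded rank. We first show that a set of large rank is joined to its complement by a large definable matching. The definition needs parameters that depend on the set. The main work is to remove them, that is, to define one sparse graph which has many disjoint edges wherever there is such a matching. This graph has bounded tree-width and gives the layout.

\subsection{Definable Bijections}

In this section \emph{formula} means a formula of $\mathrm{MSO}(L)$, possibly with nodes and sets of nodes as parameters. All bounds may depend on $L$ and on the formulas involved, but never on the shape or on the values of the parameters.

The depth-first order $<$ on $V$ is definable, and \emph{intervals} refer to it. It induces a definable lexicographic order on tuples of nodes and sets. Hence the \emph{least} tuple with a definable property is definable. The order also defines ``$|X|$ is even''. So Proposition~\ref{prop:mso} and (F1) give:
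\begin{quote}
$(\ast)$ The graphs defined by a fixed formula on a subset of $V$, over all shapes, subsets and parameter values, have bounded clique-width.
\end{quote}

Two sets are \emph{separated} if they lie in disjoint intervals. Sets $X,Y$ are \emph{$\psi$-linked} if, for some parameter values, $\{(x,y)\in X\times Y\mid\psi(x,y)\}$ is a bijection from $X$ to $Y$. Finitely many formulas can be merged into one, with parameters that select the case. We always merge a formula with its converse, so that being linked is symmetric. Links can also be composed, with the intermediate set as a parameter.

\begin{lemma}\label{lem:link}
For every formula $\psi$ there is $m$ such that no family of at least $m$ pairwise separated sets, each of size at least $m$, is connected by $\psi$-links.
\end{lemma}

\begin{proof}
Suppose such families exist for all $m$, and fix $g$. The sets of one family have a common size $n\ge m$. A large connected graph has a vertex with $g$ neighbours or an induced path with $g$ vertices. In the first case let $X_1,\ldots,X_g$ be these neighbours in the order $<$. Consecutive ones are linked by $\psi$ composed with itself. In the second case let $X_1,\ldots,X_g$ be the path.

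The family $\{X_i\}$ is definable from its union and the set of its minima. Being consecutive is definable, by $<$ in the first case and by being $\psi$-linked in the second. For each consecutive pair choose the bijection given by the least suitable parameters. These bijections join the elements into $n$ threads, each of which meets every $X_i$ once. Order the threads by their elements in $X_1$.

Join two elements if they correspond under a chosen bijection, or if they lie in the same $X_i$ and in successive threads. This is a $g\times n$ grid, defined by a formula that does not depend on $g$ or $n$. This contradicts $(\ast)$. \qed
\end{proof}

Next we describe definable functions of two nodes on a product $\{a_1,\ldots,a_t\}\times\{b_1,\ldots,b_t\}$. We write $F_{ij}$ for $F(a_i,b_j)$. Two functions are \emph{parallel} if
\begin{itemize}
\item both are injective functions of the same single index, say with values $z_i$ and $z'_i$;
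\item the comparison of $z_i$ with $z'_i$ is the same for all $i$; and
\item the intervals with endpoints $z_i,z'_i$ are pairwise disjoint.
\end{itemize}
The ranges of parallel functions are linked by a fixed formula, which sends each element to the nearest element of the other range in the appropriate direction.

\begin{lemma}\label{lem:array}
Fix finitely many formulas that define partial functions from pairs of nodes to nodes. For every $t$ there is $T$ with the following property. If the functions are defined on a product of two $T$-element sets, then these sets contain $a_1<\dots<a_t$ and $b_1<\dots<b_t$ on which
\begin{enumerate}
\item each function is constant, or an injective function of $i$ alone, or an injective function of $j$ alone;
\item any two non-constant functions are parallel or have separated ranges.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $t$ is large. By the product form of Ramsey's theorem, choose the elements so that the comparison of $F_{ij}$ with $F'_{i'j'}$ depends only on $F$, $F'$ and the comparisons of $i$ with $i'$ and of $j$ with $j'$.

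(1) In each index, $F$ is constant or strictly monotone. Suppose it is strictly monotone in both. After reversing the numberings if necessary, it is increasing in both. Compare $F_{ij'}$ with $F_{i'j}$ for $i<i'$ and $j<j'$. Equality would give $F_{21}=F_{13}=F_{22}$. If the first is smaller, the $t$ rows $\{F_{ij}\mid j\le t\}$ are pairwise separated. Any two rows are linked by the map $F(a_i,b)\mapsto F(a_{i'},b)$ for $b\in\{b_1,\ldots,b_t\}$, which contradicts Lemma~\ref{lem:link}. If the first is larger, use the columns.

(2) Suppose $F$ and $F'$ depend on different indices. The comparison of $F_{ij}$ with $F'_{ij}$ is the same for all $i,j$, so the ranges are separated.

Suppose they depend on the same index, with values $z_i$ and $z'_i$. By injectivity, the comparison of $z_i$ with $z'_{i'}$ is strict both for $i<i'$ and for $i>i'$. If the two outcomes agree, say both are $<$, then $z_2<\max(z_1,z_3)<z'_2$. So $z_i<z'_{i'}$ also for $i=i'$, and the ranges are separated. If they disagree, say $z_i<z'_{i'}$ and $z'_i<z_{i'}$ for $i<i'$, then $z_1<z'_2<z_3$ and $z'_1<z_2<z'_3$. So both functions increase, and they are parallel. \qed
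\end{proof}

\begin{lemma}\label{lem:matching}
There is a formula $\varphi$ such that, for every $\ell$, each set $A$ of sufficiently large rank has an $\ell$-element subset that is $\varphi$-linked to a subset of $V\setminus A$.
\end{lemma}

\begin{proof}
The least representatives of the classes of labelings of $A$ form a definable set of words. If there are at least $|\Sigma|^h$ of them, their prefix tree has a branch $u$ with at least $h$ branching points. Let $X\subseteq A$ be the positions of these points. For $x\in X$ let $u_x$ be the least representative that first differs from $u$ at $x$. The labelings $u_x$ are pairwise inequivalent, and $u_x$ is definable from $x$, $u$ and $A$.

Now classify the labelings $v$ of $V\setminus A$ by the set $\{x\in X\mid u_xv\in L\}$. These sets distinguish all elements of $X$, so there are at least $\log_2|X|$ classes. The same construction gives a set $Y\subseteq V\setminus A$ and definable labelings $v_y$, for $y\in Y$, from distinct classes. The size of $Y$ tends to infinity with the rank of $A$.

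The definable relation $u_xv_y\in L$ is a matrix on $X\times Y$ with distinct columns. Take the $\ell\times\ell$ submatrix given by (F3), with its rows and columns as parameters. In each of the three cases its diagonal is definable. In the triangular case, match a row with the inclusion-minimal column among those that have a one in that row. Let $\varphi$ merge the three definitions. \qed
\end{proof}

\subsection{A Sparse Definable Graph}

Let $c$ be the bound of Lemma~\ref{lem:link} for $\varphi$ composed with itself. A product $I\times J$ of intervals is \emph{thick} if some $c$-element sets $X\subseteq I$ and $Y\subseteq J$ are $\varphi$-linked. Thickness is definable and is preserved when the intervals grow.

\begin{lemma}\label{lem:thick}
There is $N$ such that, whenever $I_1,\ldots,I_N$ are pairwise disjoint intervals and so are $J_1,\ldots,J_N$, some $I_i\times J_j$ is not thick.
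\end{lemma}

\begin{proof}
Suppose all products are thick. Let $Y_{ij}$ be the least $c$-element subset of $J_j$ that is $\varphi$-linked to a subset of $I_i$. Its elements are $c$ definable functions of $(\min I_i,\min J_j)$, with the sets of right endpoints as parameters. For large $N$, apply Lemma~\ref{lem:array} with $t=\max(c,2)$. The functions take their values in $J_j$, so they depend on $j$ and hence not on $i$. Thus one set $Y$ is $\varphi$-linked to subsets of $c$ different intervals $I_i$. These subsets are pairwise separated and are linked through $Y$. This contradicts the choice of $c$. \qed
\end{proof}

A \emph{bundle} is a monotone bijection, increasing or decreasing, that witnesses a $\varphi$-link. Every restriction of a bundle is a bundle. The \emph{box} of a bundle is the smallest product of intervals that contains it.

\begin{lemma}\label{lem:sparse}
There are numbers $d,T$ and a binary relation $E^+$, definable without parameters, such that
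\begin{enumerate}
\item $E^+$ meets the box of every increasing bundle of $cd$ pairs;
\item $E^+$ contains no product of two $T$-element sets.
\end{enumerate}
There is a relation $E^-$ with the same properties for decreasing bundles.
\end{lemma}

\begin{proof}
Write $(x,y)\to(x',y')$ if $[x,x']\times[y,y']$ is thick, but ceases to be thick when $x'$ or $y'$ is decreased. We use one property of these steps:
\begin{equation}\label{eq:unique}
\text{given $(x,y)$, each of $x'$ and $y'$ determines the other.}
\end{equation}
Let $E^+$ be the set of pairs at which some path of $d$ steps ends.

We choose $d$ as follows. Fixing one of $x,y$ and one of $x',y'$ as parameters turns the step relation into a relation between the two remaining nodes. Let $\psi$ merge the four such formulas, each composed on both sides with the formula that links parallel ranges. Let $m$ be the bound of Lemma~\ref{lem:link} for $\psi$, and put $d=4m$. The formula $\psi$ does not depend on $d$.

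(1) Let the bundle be $(x_1,y_1),\ldots,(x_{cd},y_{cd})$, and start at $(x_1,y_1)$. Each group of $c$ consecutive pairs has a thick box. By induction, step $h$ can be taken so that it ends coordinatewise at or below $(x_{ch},y_{ch})$. The path stays in the box of the bundle.

(2) Suppose that $E^+$ contains a very large product. For $(a,b)\in E^+$ let
\[
(x^0,y^0)\to(x^1,y^1)\to\dots\to(x^d,y^d)=(a,b)
\]
be the least path that ends there. Its coordinates are definable functions of $(a,b)$. Apply Lemma~\ref{lem:array} to them with $t=\max(m,N,2)$.

Call a level $h$ \emph{mixed} if one of $x^h,y^h$ depends on $i$ and the other on $j$. Level $d$ is mixed. Suppose that level $h+1$ is mixed and level $h$ is not. Then $(x^h,y^h)$ is independent of one of the indices. Varying that index changes exactly one of $x^{h+1},y^{h+1}$, contrary to \eqref{eq:unique}. So all levels are mixed.

Let $z^h$ be the coordinate of level $h$ that depends on $i$. Fix $j$, and take the other coordinates of levels $h$ and $h+1$ as parameters. By \eqref{eq:unique}, the step relation between the ranges of $z^h$ and $z^{h+1}$ is then exactly the bijection $z^h_i\mapsto z^{h+1}_i$.

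Consider a maximal family of pairwise non-parallel functions among $z^0,\ldots,z^d$. Their ranges are pairwise separated and have size $t\ge m$. Every $z^h$ is parallel to a member of the family, so the bijections just found connect these ranges by $\psi$-links. By Lemma~\ref{lem:link} the family has fewer than $m$ members. The same holds for the coordinates that depend on $j$. Hence every family of pairwise non-parallel coordinates has fewer than $2m$ members.

We have $x^0\le x^1\le\dots\le x^d$ pointwise. If $x^h$ and $x^{h+1}$ are not parallel, the range of $x^h$ lies entirely below that of $x^{h+1}$, and so below the ranges of all later $x^{h'}$. The functions $x^h$ with this property are therefore pairwise non-parallel, and there are fewer than $2m$ of them. The same holds for the $y^h$.

Since $d=4m$, there is $h$ such that $x^h$ is parallel to $x^{h+1}$ and $y^h$ is parallel to $y^{h+1}$. As one index varies, $[x^h,x^{h+1}]$ runs through $t$ disjoint intervals. As the other varies, so does $[y^h,y^{h+1}]$. All their products are thick, which contradicts Lemma~\ref{lem:thick}.

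For $E^-$, reverse the order in the second coordinate. Taking $m$ and $T$ large enough for both cases gives common values of $d$ and $T$. \qed
\end{proof}

\begin{theorem}[bounded width of assertions]\label{th:width}
For every assertion $L$ of an assertion language there is $k$ such that every shape has a layout in which each cut has rank at most $k$ and is crossed by at most $k$ edges of the shape.
\end{theorem}

\begin{proof}
Let $H$ be the simple graph on $V$ whose edges come from $E^+$, $E^-$, the successor relation of $<$, and the edges of the shape. None of these relations contains a large product. By the bipartite Ramsey theorem, $H$ excludes a fixed complete bipartite subgraph. By $(\ast)$ and (F2), its tree-width is at most some constant $w$.

Take a tree decomposition of width $w$, and attach each $v\in V$ as a new leaf to a bag that contains $v$. Make the tree binary by duplicating bags, remove the branches without new leaves, and suppress the nodes with one child. This gives a layout. For each of its cuts $A$, one bag contains an endpoint of every edge of $H$ that crosses $A$. Consequently:
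\begin{itemize}
\item at most $3(w+1)$ edges of the shape cross $A$;
\item $V$ splits into at most $2w+3$ intervals, each inside or outside $A$;
\item at most $w+1$ pairwise disjoint edges of $H$ cross $A$.
\end{itemize}

Put $n=(w+2)cd$. If the rank of $A$ were large enough, Lemma~\ref{lem:matching} would give a $\varphi$-link of size $(2w+3)^2n^2$ across $A$. At least $n^2$ of its pairs would join one interval inside $A$ to one interval outside $A$. By the Erd\H{o}s--Szekeres theorem they would include a bundle of $n$ pairs. Split it into $w+2$ consecutive bundles of $cd$ pairs. By Lemma~\ref{lem:sparse} each of their boxes contains an edge of $H$. These $w+2$ edges are pairwise disjoint and cross $A$, which is impossible. \qed
\end{proof}

The bound on the rank used only the linear order and the decidability of satisfiability. Leaving out the edges of the shape, the same proof gives the following.

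\begin{corollary}[ordered set systems]\label{cor:seese}
Let $\mathcal K$ be a class of triples $(V,<,\mathcal F)$, where $(V,<)$ is a finite nonempty linear order and $\mathcal F\subseteq2^V$. Suppose that satisfiability in $\mathcal K$ is decidable for MSO with $<$ and the predicate $X\in\mathcal F$. Then the members of $\mathcal K$ have layouts whose cuts have bounded rank. In the terminology of \cite{FMN}, $\mathcal K$ has bounded decomposition-width.
\end{corollary}

\section{From Layouts to FCM}

Consider a layout in which each cut is crossed by at most $k$ edges of the shape. At every node $s$, number the edges that cross $V_s$. At a leaf, record which numbers denote the edges to the parent and to the first and second child. At an inner node, record which numbered edges of its two children coincide, and which numbers the remaining edges receive. We call the result a \emph{$k$-layout}. It is a tree over a finite alphabet.

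The shape is MSO-definable in a $k$-layout, by following the numbers from leaf to leaf. Hence the $k$-layouts form a regular set. A set $G$ of $k$-layouts is \emph{covering} if it contains a layout of every shape.

Given an instance $P$ and a regular set $G$ of $k$-layouts, we define an instance $P^G$. Its configurations are the pairs $(\lambda,\tau)$, where $\lambda\in G$ and $\tau$ is a configuration on the shape of $\lambda$, written on the leaves of $\lambda$. Such a pair is initial or unsafe if $\tau$ is. A step keeps $\lambda$ and applies a $D$-step to $\tau$.

\begin{proposition}[adequacy of encoding]
$P^G$ is an instance of Problem~\ref{problem} on binary trees, computable from $P$ and $G$. If $G$ is covering, then $P^G$ is safe iff $P$ is safe.
\end{proposition}

\begin{proof}
Write the three automata of $P$ as MSO formulas, and substitute the definition of the shape in its layout. This gives the automata of $P^G$. The runs of $P^G$ on $\lambda$ are the runs of $P$ on the shape of $\lambda$. \qed
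\end{proof}

\begin{corollary}[correctness]\label{cor:correct}
If $G$ is covering and $P^G$ has a finite countermodel, then $P$ is safe.
\end{corollary}

\subsection{Relative completeness of FCM with respect to assertion languages}

\begin{theorem}[relative completeness]\label{th:complete}
From an instance $P$ and a number $k$ one can compute a regular set $G_k$ of $k$-layouts such that $P^{G_k}$ has a finite countermodel. If $P$ has an inductive invariant in some assertion language, then $G_k$ is covering for some $k$.
\end{theorem}

\begin{proof}
Let $Q=\{1,\ldots,k\}$. An \emph{evaluator} on a $k$-layout $\lambda$ assigns a map $\Sigma\to Q$ to every leaf, a map $Q^2\to Q$ to every inner node, and a set of accepting values to the root. It accepts or rejects each configuration by evaluating it bottom-up. An evaluator is a labeling of $\lambda$ by a finite alphabet, and acceptance is MSO-definable.

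Call an evaluator \emph{good} if the configurations it accepts form an inductive invariant of $P$ restricted to the shape of $\lambda$. This is MSO-definable too. Let $G_k$ be the set of $k$-layouts that have a good evaluator, and let
\[
J=\{(\lambda,\tau)\mid\lambda\in G_k\text{ and every good evaluator on $\lambda$ accepts }\tau\}.
\]
Both sets are effectively regular. On each $\lambda\in G_k$ the set $J$ is the intersection of a nonempty family of inductive invariants. So $J$ is a regular inductive invariant of $P^{G_k}$, and Proposition~\ref{prop:fcm} gives a finite countermodel.

Now let the assertion $L$ be an inductive invariant of $P$. Take $k$ and the layouts from Theorem~\ref{th:width}. The class of a labeling of $V_s$ is determined by the classes of its restrictions to the two children of $s$, since these restrictions can be replaced by equivalent ones in turn. Numbering the classes at each node therefore gives an evaluator that accepts exactly $L$ on the shape. This evaluator is good, so $G_k$ is covering. \qed
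\end{proof}

The sets $G_k$ do not depend on the assertion language. It serves only to show that one of them is covering.

\section{The case study}\label{sec:case}

Layouts cannot be omitted from Theorem~\ref{th:complete}. Consider a linear array in which a process holds a token ($1$) or does not ($0$). There are two tokens. In one step they both move one place towards each other, or both move one place apart. Let
\[
\mathit{Init}=10^*1,\qquad \mathit{Unsafe}=10^*10^+ .
\]
The system is safe, with the inductive invariant $\{0^i10^j10^i\mid i,j\ge0\}$.

It has no finite countermodel. Every inductive invariant contains all the words $0^i110^i$. A regular one then contains some $0^i110^{i+p}$ with $p>0$, by pumping. From this word, $i$ steps lead to the unsafe configuration $10^{2i}10^p$. The complement of $\mathit{Unsafe}$ is nevertheless a regular set that contains all reachable configurations. So closure under steps is needed in Proposition~\ref{prop:fcm}.

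Now take the layouts that add the positions of an array of length $n$ one by one, in the order $1,n,2,n-1,\ldots$ They give a regular covering set $G$ of $2$-layouts. On them an automaton can compare each position with its mirror image and count the two tokens. The invariant becomes regular, and $P^G$ has a finite countermodel.

\section{Linear Arrays and Foldings}\label{sec:linear}

For linear arrays the last example is typical. A \emph{folding} consists of positive integers $p_1,\ldots,p_r$, with sum $p$, and a direction for each of them. It acts on an array of length $pq+e$, where $0\le e<p$, as follows.
\begin{enumerate}
\item Cut the first $pq$ positions into consecutive segments of lengths $p_1q,\ldots,p_rq$.
\item Divide segment $i$ into $q$ blocks of length $p_i$, numbered $1,\ldots,q$ in its direction.
\item Let \emph{column} $h$ consist of all blocks with number $h$. Add the last $e$ positions to column~1, which is the only column if $q=0$.
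\end{enumerate}
A configuration becomes the word of its columns, over a finite alphabet. A \emph{folding scheme} is a modulus $M$ together with a folding for each residue of the length modulo $M$. A set of configurations is \emph{regular under the scheme} if its folded words form a regular language for each residue.

\begin{theorem}[exact power on linear arrays]\label{th:linear}
For an instance $P$ on linear arrays the following are equivalent.
\begin{enumerate}
\item $P$ has an inductive invariant in some assertion language.
\item $P^G$ has a finite countermodel, for some $k$ and some regular covering set $G$ of $k$-layouts.
\item $P$ has an inductive invariant that is regular under some folding scheme.
\end{enumerate}
There is one procedure that terminates, and reports safety, on exactly these instances.
\end{theorem}

\begin{proof}
$(1)\Rightarrow(2)$ is Theorem~\ref{th:complete}.

$(3)\Rightarrow(1)$. The sets that are regular under a fixed scheme form an assertion language. They include the regular sets, because the order of the array is MSO-definable in the folded word. A folding only rearranges positions, so Boolean operations, transducer images and the emptiness test can be performed on folded words.

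$(2)\Rightarrow(3)$. By Proposition~\ref{prop:fcm}, $P^G$ has an inductive invariant accepted by a deterministic tree automaton. On each $\lambda\in G$ this gives an inductive invariant of $P$ for one length. Its rank at every cut of $\lambda$ is at most the number of states.

We first select simple layouts from $G$. By the usual proof of Parikh's theorem, every member of $G$ has as many leaves as one obtained from a bounded base tree by inserting bounded pumping contexts at nodes of the base. Each such context adds at least one leaf. If two contexts add $a$ and $b$ leaves, then $b$ copies of the first can be traded for $a$ copies of the second. So only one context needs to be used unboundedly often. Hence all but finitely many lengths are covered by finitely many families
\[
C[B^j[t]]\in G\qquad(j\ge0),
\]
where $C$ and $B$ are contexts and $t$ is a tree.

Fix such a family, and consider a two-way infinite chain of copies of $B$. Its leaves and numbered edges join into disjoint two-way infinite paths. Indeed, a cycle or an endpoint would recur in every copy, which is impossible in the layout of a long array. The quotient by the shift is a finite union of cycles, so there are finitely many paths and each is periodic. Replace $B$ by a power, splitting the family accordingly, so that the shift by one copy maps every path to itself.

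Let $p_1,\ldots,p_r$ be the nonzero numbers of leaves that the paths have per period. The $a$-th leaf along path $i$ lies in copy $\pm a/p_i+O(1)$. Thus in $C[B^j[t]]$ path $i$ contributes a segment of $p_ij+O(1)$ consecutive positions of the array, and only $O(1)$ positions lie outside these segments. For large $j$ the order and directions of the segments do not depend on $j$, because both ends of the chain always look the same.

These data define a folding, with columns numbered from $t$ towards $C$. For every $h$, the union of the first $h$ columns differs from a cut of the layout in $O(1)$ positions. Adding a position to a set of rank $\rho$ gives rank at most $|\Sigma|\rho$, and removing one gives rank at most $\rho^{|\Sigma|}$. So the invariant has bounded rank after every column.

Let $M$ be a common multiple of the periods of the lengths of all families. Up to finitely many lengths, each residue class modulo $M$ is covered by one family, and we give it the folding of that family. The exceptional lengths have inductive invariants because $P$ is safe, and these only increase the bound on the rank. Now repeat the proof of Theorem~\ref{th:complete} on folded words, with evaluators that have one transition table per column. The intersection of all good evaluators is an inductive invariant that is regular under the scheme.

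Finally, the procedure computes $G_1,G_2,\ldots$ and stops at the first covering set. A set of layouts of linear arrays is covering iff every positive integer is the number of leaves of one of its members. For a regular set this is decidable by Parikh's theorem. By Theorem~\ref{th:complete}, the procedure stops if (1) holds, and (2) holds if it stops. Its report is correct by Corollary~\ref{cor:correct}. \qed
\end{proof}

\subsection{The case study, II}

Theorem~\ref{th:width} can also rule out all assertion languages at once. Take the Two-way Token protocol of \cite{RTMC,L11} on a linear array, now with many tokens. A step replaces $10$ by $01$ or conversely. Let
\[
\mathit{Init}=(10)^+,\qquad\mathit{Unsafe}=(10)^*(11)^+ .
\]
The system is safe because the number of tokens is preserved.

At length $n=2h$, an inductive invariant contains every word with $h$ tokens and no word with more. Every layout has a cut $A$ with $n/3\le|A|\le2n/3$. More than $n/3$ numbers $i$ satisfy $0\le i\le|A|$ and $0\le h-i\le n-|A|$. For two such numbers $i<i'$, labelings of $A$ with $i$ and $i'$ tokens are distinguished by placing $h-i$ tokens outside $A$. So the rank of $A$ exceeds $n/3$. By Theorem~\ref{th:width}, no assertion language contains an inductive invariant of this system.

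\section{Related work}

The relative completeness of FCM was studied for linear systems in \cite{L10} and for tree systems in \cite{L11}, each time with respect to particular methods that use regular sets. Fisman and Pnueli \cite{FP} verify systems with deterministic context-free assertions. That representation is not closed under all transducers and lies outside Definition~\ref{def:assertion}. The idea of intersecting all inductive invariants from a regularly described family, used in Theorem~\ref{th:complete}, appears in the work of Esparza, Raskin and Welzel-Mohr \cite{ERW}.

The closest result on language classes is due to Zetzsche, Kuske and Lohrey \cite{ZKL}. They show that a class closed under Boolean operations and \emph{all} rational transductions contains the arithmetical hierarchy as soon as it contains a non-regular language. Boja\'nczyk et al.\ \cite{BKSZ} prove an analogue on infinite words for languages with a neutral letter. We take from these papers the use of the Myhill--Nerode equivalence as a definable relation. Their arguments need to insert or erase positions. For structure-preserving transducers the conclusion fails, and \cite{ZKL} gives examples of both behaviours. Theorem~\ref{th:width} applies to this case and needs no neutral letter. Colcombet and L\"oding \cite{CL} derive a tree structure from a presentation of a powerset by tree automata, whereas we assume only decidability.

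Seese \cite{Seese} proved that decidability of MSO with edge-set quantifiers forces bounded tree-width, and conjectured the corresponding statement for vertex-set quantifiers. Courcelle and Oum \cite{CO} proved it for graphs when parity is available, and Hlin\v{e}n\'y and Seese \cite{HS} treated matroids representable over a finite field. Width measures and related questions for general set systems are discussed in \cite{FMN,B23}. Corollary~\ref{cor:seese} proves the implication for arbitrary set systems in the presence of a linear order, by reduction to the graph case. We know of no earlier proof of it. The configuration excluded in Lemma~\ref{lem:thick} is modeled on the grid-like divisions of matrices in \cite{MT}.

\section{Conclusion}

We have shown that finite countermodels, taken over suitable layouts, prove every safety property that has an inductive invariant in a decidable assertion language closed under Boolean operations and structure-preserving transducers. For linear arrays this describes the joint power of all such languages exactly, as that of regular invariants on a folded array. For general trees two questions remain open: whether the converse of Theorem~\ref{th:complete} holds, and whether the covering families can be chosen so that their covering property has a checkable certificate.

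\end{document}
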